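\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Learning Tolls under Arbitrary Demand:\\ Regret Scales with the Number of Preference Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Road tolls can be learned from aggregate traffic counts. Jalota, Gopalakrishnan, Azizan, Johari, and Pavone showed that gradient updates achieve $O(\sqrt T)$ regret and capacity violation over $T$ periods, against an oracle that routes each period's users optimally. Demand, however, varies for two different reasons. The set of people who travel changes daily, while each person's preferences may change only rarely. We ask which kind of variation is responsible for the square root.

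We show that only preference changes are. Let an adversary choose in every period which of $n$ users want to travel, and let $K$ be $n$ plus the total number of preference changes. We give a policy that observes only edge flows and does not know $K$. On any fixed network, for any budget $B$ above a constant multiple of $n$, it keeps the excess flow over every time interval below $B$ and has regret $O(nK\log(nT)/B)$. Both bounds are polynomial in the network size. A lower bound shows that the optimal rate for regret and violation together is $\sqrt{nK}$, up to a factor $O(\sqrt{\log(nT)})$. In particular, for a fixed population with unknown preferences and adversarial participation, both measures fall from $\sqrt T$ to $\sqrt{\log T}$. If preferences lie on a known finite grid, both are bounded independently of $T$.
\end{abstract}

\section{Introduction}

Drivers choose routes for their own benefit, so a planner who wants scarce road capacity to be used well must influence them through tolls. The right tolls depend on private data: where each user is going, her value of time, and the worth of her trip. Jalota et al.~\cite{jalota} showed that a planner can do without these data. Their policy moves the toll on each road in proportion to the observed excess flow. With step size $\gamma$, its cumulative capacity violation is $O(1/\gamma)$. Its regret, against an oracle that solves each period's routing problem with full information, is $O(\gamma T)$. The result is stated for i.i.d.\ users, but its proof applies to every demand sequence.

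This analysis treats the users of each period as strangers. In a city they are mostly the same people making familiar trips. Which trips take place on a given day depends on weather, holidays, and events, and need not follow any stationary law. What a given trip is worth to a given person is much more stable. Can a planner exploit this stability?

There is reason to doubt it. A fall in traffic may mean that the toll was too high, or that fewer people wanted to travel. When participation is arbitrary, aggregate counts cannot tell these explanations apart, so preferences cannot in general be identified. Moreover, the optimal tolls may jump in every period, and the oracle follows every jump. We show that the answer is nevertheless yes.

\subsection{Our Contributions}

Consider a network with $m$ edges and a population of $n$ users, an arbitrary subset of whom is active in each period. Let $K$ be $n$ plus the number of times that a user changes her preferences, so that $n\le K\le nT$.

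Our main result is a policy that adds a learned correction, of size $O(\gamma mn)$ per edge, to the toll rule of~\cite{jalota}. Its violation over every time interval is at most $1/\gamma+O(mn)$. Its regret is
\[
O(\gamma\, m^3 nK\log T)\qquad\text{in place of}\qquad O(\gamma\, mn^2T),
\]
where, in this paragraph, the other parameters are polynomially bounded in $T$. Thus the number $nT$ of user-periods is replaced by $K$, at the price of a factor $O(m^2\log T)$. We need no distributional, smoothness, or non-degeneracy assumption.

We then prove that the dependence on $n$ and $K$ is optimal up to the logarithm, already on one road and for randomized policies. Finally, we show that the correction is needed. For every step size, the uncorrected rule incurs $\Omega(\sqrt T)$ regret or violation on some fixed population of two users.

\paragraph{Organization:} Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:alg} contains the algorithm and the upper and lower bounds. Section~\ref{sec:gd} treats the uncorrected rule, and Section~\ref{sec:end} lists open questions. The upper bound is proved in Appendix~\ref{app}.

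\section{Literature Review}\label{sec:lit}

The closest work is~\cite{jalota}, whose network model, feedback, and oracle we adopt. The same trade-off, in which regret times backlog is of order $T$, appears in Neely's scheduling policies for arbitrary traffic~\cite{neely}. Related dual methods give regret of order $\sqrt T$, up to logarithms, in stochastic online allocation~\cite{balseiro} and against per-period spending plans in adversarial environments~\cite{stradi}. We know of no earlier improvement on this trade-off for tolls under non-stochastic demand.

Faster rates are known when demand is more regular or more visible. Constant regret is possible for stochastic arrivals of finitely many types, when each request is seen before it is served~\cite{vera,lizhang}. For a routing game that stays fixed between queries, tolls can be computed from observed equilibrium flows~\cite{bhaskar,roth}. Jalota, Sun, and Azizan~\cite{sun} price a single good for suppliers with fixed, unknown, strongly convex costs. They obtain constant regret for constant demand, and $O(\sqrt T)$ for varying demand that is observed before pricing. Their violation measure is stricter than ours, since it allows no compensation between periods. In our setting, demand is adversarial and is never observed separately from the response to the tolls.

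Our method borrows several ideas. Birnbaum, Devanur, and Xiao~\cite{birnbaum} and Cheung, Cole, and Devanur~\cite{cheung} analyze market dynamics as mirror descent with a regularizer whose curvature dominates that of the objective. Our objective has kinks at unknown places, so we learn the regularizer. We do so with a variant of the share updates of Herbster and Warmuth~\cite{herbster}, and we pay for the movement of the weights in the manner of Blum and Burch~\cite{blum}. We also use Moreau envelopes~\cite{moreau}, the analysis of online gradient descent~\cite{zinkevich}, averaged tangent planes as certificates of optimality~\cite{nor}, and the isolation argument of Mulmuley, Vazirani, and Vazirani~\cite{mvv}. Our use of Carath\'eodory's theorem is in the spirit of linear-dependence arguments in vector balancing~\cite{barany}. Apart from textbook convex analysis, everything we need is proved below.

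\section{Model and Problem Formulation}\label{sec:model}

We describe the users (Section~\ref{sec:users}), the demand process and the oracle (Section~\ref{sec:demand}), and the performance measures (Section~\ref{sec:measures}).

\subsection{Preliminaries and User Optimization}\label{sec:users}

The network is a directed graph with edge set $E$, where $|E|=m$. Edge $e$ has capacity $c_e\ge0$ and travel time $l_e>0$, both known to the planner. A \emph{type} $\theta$ consists of an origin-destination (O-D) pair of distinct vertices joined by a path, a value of time $v\in[0,\bar v]$, and an outside-option cost $\lambda\in[0,1]$. The bound $\lambda\le1$ fixes the unit of money. Put $C=\max\{1,\bar v\sum_e l_e\}$.

The \emph{options} of a type are the simple paths joining its O-D pair and the outside option, which we identify with the empty set of edges. Option $P$ has incidence vector $\chi_P\in\{0,1\}^E$. Its untolled cost $a_\theta(P)$ is $v\sum_{e\in P}l_e$ for a path and $\lambda$ for the outside option. For $\sigma\in\R^E$, define
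\[
g_\theta(\sigma)=\min_P\{a_\theta(P)+\sigma\cdot\chi_P\},
\qquad
D_\theta(P,\sigma)=a_\theta(P)+\sigma\cdot\chi_P-g_\theta(\sigma)\ge0 .
\]
Thus $D_\theta(P,\sigma)$ is what a user on $P$ could save by switching options under tolls $\sigma$. We call $P$ a \emph{best response} to $\sigma$ if $D_\theta(P,\sigma)=0$.

\subsection{Demand and System Optimization}\label{sec:demand}

There are $n$ users and $T\ge2$ periods. Period $t$ proceeds as follows.
\begin{enumerate}
\item An adversary, knowing the past, assigns a type $\theta_u^t$ to each user $u$.
\item The planner posts a possibly random toll vector $\tau^t\ge0$.
\item The adversary chooses the set $A_t$ of active users, possibly after seeing $\tau^t$. Each $u\in A_t$ takes a best response $P_u^t$ to $\tau^t$, with ties broken arbitrarily.
\item The planner observes only the edge flow $x^t=\sum_{u\in A_t}\chi_{P_u^t}$.
\end{enumerate}

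\begin{definition}[Spells]
A \emph{spell} of a user is a maximal interval of periods on which her type is constant. The total number of spells is
\[
K=n+\bigl|\{(u,t):2\le t\le T,\ \theta_u^t\ne\theta_u^{t-1}\}\bigr|.
\]
\end{definition}

Changes in $A_t$ do not contribute to $K$. Note that $n$ counts inactive users too. A person who alternates arbitrarily among $k$ recurring trips can be represented by $k$ users with one spell each.

The system cost in period $t$ is $U_t=\sum_{u\in A_t}a_{\theta_u^t}(P_u^t)$. The oracle's cost $U_t^*$ is the least system cost of a fractional assignment of the users in $A_t$ to their options with edge flow at most $c$. Our upper bounds therefore also hold against the integral oracle. In our lower bounds the two oracles coincide.

\subsection{Performance Measures}\label{sec:measures}

Write $r_t=U_t-U_t^*$ and $z^t=x^t-c$. Regret and constraint violation are
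\[
R_T=\E\sum_{t=1}^T r_t,\qquad V_T=\E\Bigl\lVert\Bigl(\sum_{t=1}^T z^t\Bigr)_+\Bigr\rVert_\infty .
\]
These are the measures of~\cite{jalota}, except that the Euclidean norm used there may be larger by a factor $\sqrt m$. We control a stronger quantity than $V_T$. Define the \emph{backlog} by
\[
q^1=0,\qquad q^{t+1}=(q^t+z^t)_+,\qquad B_T=\max_{t\le T+1}\norm{q^t}_\infty .
\]
Then $\sum_{t\in I}z_e^t\le B_T$ for every edge $e$ and every interval $I$, so $V_T\le\E B_T$. In this notation, the policy of~\cite{jalota} is $\tau^t=\gamma q^t$.

\section{Online Learning Algorithm with a Virtual Population}\label{sec:alg}

We construct a regularized dual problem in Section~\ref{sec:dual}, turn it into a policy in Section~\ref{sec:policy}, and state the guarantees in Section~\ref{sec:guarantees}.

\subsection{A Regularized Dual Problem}\label{sec:dual}

The toll $\gamma q$ maximizes $\sigma\cdot q-\norm{\sigma}^2/(2\gamma)$, where $\norm{\cdot}$ is the Euclidean norm. This rule loses welfare when it steps back and forth across a toll at which some user is indifferent, that is, across a kink of some $g_\theta$. If the regularizer had the same kink, its maximizer would rest there while the backlog absorbed fluctuations in demand. We therefore add the kinks of a \emph{virtual population}, whose composition is learned.

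Given a step size $\gamma>0$, set
\begin{equation}\label{eq:param}
d=m+2,\qquad M=6dn,\qquad w=\gamma M,\qquad \eta=\frac1{3dmw},\qquad \beta=\frac{\gamma}{T^4}.
\end{equation}

\begin{definition}[Dictionary]
A finite set $J$ of types is a \emph{dictionary} if every type $\theta$ that may occur has a representative $\hat\theta\in J$ with the same O-D pair and with $|a_\theta(P)-a_{\hat\theta}(P)|\le\beta$ for all options $P$.
\end{definition}

Rounding $\lambda$ down to a multiple of $\beta$, and $v$ down to a multiple of $\beta/\sum_e l_e$, gives a dictionary for all types. This \emph{grid dictionary} uses no information about the actual users and has size
\begin{equation}\label{eq:grid}
|J|\le m^2(1+CT^4/\gamma)^2 .
\end{equation}

To isolate the kinks of a type $j\in J$, we compare $g_j$ with its Moreau envelope:
\[
\bar g_j(\sigma)=\max_{y\in\R^E}\Bigl\{g_j(y)-\frac{\norm{y-\sigma}^2}{2w}\Bigr\},
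\qquad k_j=\bar g_j-g_j .
\]
Let $y_j(\sigma)$ be the unique maximizer, and let $P_j(\sigma)$ be a best response of $j$ to $\sigma$, chosen by a fixed rule. For a backlog $q\ge0$ and a probability vector $\mu$ on $J$, define
\begin{align}
F_{q,\mu}(\sigma)&=\sigma\cdot(q-M\one)-\frac{\norm{\sigma}^2}{2\gamma}-M\sum_{j\in J}\mu_jk_j(\sigma),\label{eq:F}\\
b_{q,\mu}(\sigma)&=q-M\one+M\sum_{j\in J}\mu_j\Bigl(\chi_{P_j(\sigma)}-\frac{y_j(\sigma)}{w}\Bigr).\label{eq:b}
\end{align}
Lemma~\ref{lem:F} shows that $F_{q,\mu}$ is concave with supergradient $b_{q,\mu}$. It also shows that $0\le k_j\le mw/2$. This is the reason for using $k_j$ in place of $-g_j$: the two have the same kinks, but the cost of changing $\mu$ now scales with $\gamma$.

\subsection{Online Learning Algorithm}\label{sec:policy}

A maximizer of $F_{q,\mu}$ may lie on several kinks, and it matters on which side of them the toll is posted. Phase~I of Algorithm~\ref{alg} chooses a side. It simulates gradient ascent on $F_{q,\mu}$ and posts one of the simulated tolls. Phase~III then rewards the virtual types that would want to switch options once the new backlog is taken into account.

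\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\Input{The network, $n$, $T$, a step size $\gamma$, and a dictionary $J$}
Set $q^1\gets0$ and let $\mu^1$ be uniform on $J$\;
\For{$t=1,\dots,T$}{
\textbf{Phase I: Toll Selection}\;
$F\gets F_{q^t,\mu^t}$,\quad $b\gets b_{q^t,\mu^t}$,\quad $X_t\gets\{\sigma\ge0:\norm{\sigma-\gamma q^t}_\infty\le3w\}$,\quad $\rho_1\gets\gamma q^t$\;
\For{$i=1,\dots,T^2$}{
Draw a fresh $\xi_i$ uniformly from $[0,w/T]^E$ and set $\tau_i\gets\rho_i+\xi_i$\;
Record the affine function $L_i(\sigma)=F(\tau_i)+b(\tau_i)\cdot(\sigma-\tau_i)$\;
Let $\rho_{i+1}$ be the Euclidean projection of $\rho_i+\frac{\gamma}{2T}b(\tau_i)$ onto $X_t$\;
}
Write $T^{-2}\sum_iL_i$ as a convex combination of at most $d$ of the $L_i$\;
Post $\tau^t\gets\tau_{i^*}$, where $L_{i^*}$ has the largest coefficient\;
\textbf{Phase II: User Response}\;
Observe $x^t$ and set $q^{t+1}\gets(q^t+x^t-c)_+$\;
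\textbf{Phase III: Population Update}\;
Choose $\sigma^t\in\arg\max_{\sigma\ge0}F_{q^{t+1},\mu^t}(\sigma)$\;
Set $\Delta_j^t\gets D_j(P_j(\tau^t),\sigma^t)$ for $j\in J$, and $\bar\Delta^t\gets\sum_j\mu_j^t\Delta_j^t$\;
Set $\displaystyle\mu_j^{t+1}\gets\frac{\mu_j^t(1+\eta\Delta_j^t)+\eta\bar\Delta^t/|J|}{1+2\eta\bar\Delta^t}$ for $j\in J$\;
}
\caption{Tolls from a Learned Virtual Population}\label{alg}
\end{algorithm}

The convex combination in Phase~I exists by Carath\'eodory's theorem, because affine functions on $\R^E$ form a space of dimension $m+1$. The simulated tolls are never shown to users, and $x^t$ is the only feedback.

The algorithm does not enumerate paths. For $\sigma\ge0$, the value $g_j(\sigma)$ is the optimum of the dual shortest-path program, capped at $\lambda$. By the minimax theorem, $\bar g_j(\sigma)+\norm{\sigma}^2/(2w)$ is the minimum, over fractional routings of one user with edge flow $f$, of the routing's untolled cost plus $\norm{\sigma+wf}^2/(2w)$. Hence each period requires polynomially many linear and convex quadratic programs, of size polynomial in $m$, $T$, and $|J|$. We have not tried to make this polynomial small.

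\subsection{Regret and Constraint Violation Guarantees}\label{sec:guarantees}

Our main result is the following.

\begin{theorem}[Regret Scales with Preference Changes]\label{thm:main}
For every network, step size $\gamma>0$, dictionary $J$, and adversary, Algorithm~\ref{alg} satisfies
\[
B_T\le\frac1\gamma+19(m+2)n
\]
on every sample path, and
\[
R_T\le36\,\gamma\,m(m+2)^2\,n\,\bigl(\E[K]\ln(2|J|)+25n\bigr).
\]
\end{theorem}

\begin{proof}[Proof sketch]
We use $\max_{\sigma\ge0}F_{q^t,\mu^t}(\sigma)$ as a potential. By weak duality, the regret of a period is bounded by a term that this potential absorbs, plus the savings that real users could make by switching options under $\sigma^t$. The choice in Phase~I earns a credit of $6n\bar\Delta^t$, and updating $\mu^t$ costs at most $2n\bar\Delta^t$. Over any spell, one user's savings are at most $4\sum_t\bar\Delta^t+O(\eta^{-1}\ln(2|J|))$, up to rounding errors. The remaining credit therefore covers all $n$ users, apart from one logarithmic term per spell. Appendix~\ref{app} gives the full proof.
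\end{proof}

\begin{corollary}\label{cor}
Let $H=\ln(2mnCT)$ and use the grid dictionary.
\begin{enumerate}
\item[(i)] For any budget $B$ with $38(m+2)n\le B\le nT$, the choice $\gamma=2/B$ gives $B_T\le B$ and $R_T=O(m^3n\,\E[K]H/B)$.
\item[(ii)] If $K\le\bar K$ for a known $\bar K\in[n,nT]$, the choice $\gamma=(m^3n\bar KH)^{-1/2}$ bounds both $R_T$ and $B_T$ by $O(m^{3/2}\sqrt{n\bar KH})$.
\end{enumerate}
If all types lie in a known finite set $\Theta$, both statements hold with $J=\Theta$ and $H=1+\ln|\Theta|$.
\end{corollary}

\begin{proof}
In each case $\ln(2|J|)=O(H)$, using~\eqref{eq:grid} for the grid dictionary. Substitute into Theorem~\ref{thm:main} and use $n\le K$.
\end{proof}

For a fixed network and a fixed population we have $K=n$. Part~(i) then gives constant backlog with $O(\log T)$ regret, and part~(ii) gives $O(\sqrt{\log T})$ for both. If values of time and outside costs are whole numbers of cents, the bounds do not depend on $T$ at all. At the other extreme, if every user draws a new type in every period, we recover the $\sqrt T$ rate up to a logarithm and do not improve it.

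Zero tolls always have non-positive regret against this oracle. A lower bound therefore cannot hold for regret alone, as it is stated in~\cite[Theorem~3]{jalota} (March 2022 version). The next result involves both measures. It matches both parts of Corollary~\ref{cor} up to the factors involving $m$ and $H$.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $n$ be even and $n\le\bar K\le nT$. Consider one edge with capacity $n/2$ and travel time $1$, and let $\bar v=1$. Fix any policy, possibly randomized. In each statement below, the demand sequence is fixed in advance and has at most $\bar K$ spells.
\begin{enumerate}
\item[(i)] If $n\le B\le\sqrt{n\bar K}/29$ and the policy guarantees $B_T\le B$ on all such sequences, then $R_T\ge n\bar K/(3140B)$ on one of them.
\item[(ii)] On some such sequence, $R_T+V_T/2\ge\sqrt{n\bar K}/40$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $c=n/2$. Say that a user with $\lambda=1$ and $v=1-p$ has \emph{value} $p\in[0,1]$. She prefers to travel when the toll is below $p$. We use $c$ \emph{regular} users of value $1$ and $c$ \emph{occasional} users with a common value $p$. There are three kinds of period. Let $\tau$ be the toll and let $\pi\in[0,1]$.
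\begin{itemize}
\item In a \emph{calm} period only regular users are active, and indifferent users travel. Then $(r,z)=(0,0)$ if $\tau\le1$, and $(r,z)=(c,-c)$ otherwise. So $r+\pi z=c(1-\pi)\one[\tau>1]\ge0$.
\item In a \emph{heavy} period everyone is active, and indifferent users travel. Then $(r,z)=(-pc,c)$ if $\tau\le p$, and otherwise $(r,z)$ is as in a calm period. So $r+\pi z\ge c(\pi-p)\one[\tau\le p]$.
\item In a \emph{light} period only occasional users are active, and indifferent users stay home. Then $(r,z)=(pc,-c)$ if $\tau\ge p$, and $(r,z)=(0,0)$ otherwise. So $r+\pi z=-c(\pi-p)\one[\tau\ge p]$.
\end{itemize}

Fix an integer $T_0$ with $1\le T_0\le\bar K/n$, and draw independent uniform signs $s=(s_1,\dots,s_{T_0})$. Periods after $T_0$ are calm. We define the earlier periods inductively. Let $p_t$ be a median of the law of $\tau^t$ given $s_{<t}$.
\begin{itemize}
\item If $p_t>1$, period $t$ is calm, and we reset $p_t$ to $0$.
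\item Otherwise, if $s_t=1$, it is heavy with probability $1/(2\Pr[\tau^t\le p_t\mid s_{<t}])$ and calm with the remaining probability.
\item Otherwise, it is light with probability $1/(2\Pr[\tau^t\ge p_t\mid s_{<t}])$ and calm with the remaining probability.
\end{itemize}
These choices use independent coins. The occasional users have value $p_t$ in period $t\le T_0$ and keep their last value afterwards. The sequence is independent of the policy's random choices and has at most $c(1+T_0)\le\bar K$ spells.

The toll $\tau^t$ is determined by $s_{<t}$, the earlier coins, and the policy's randomness. Hence, for $t\le T_0$ and any function $\pi=\pi(s)\in[0,1/2]$,
\begin{equation}\label{eq:lbstep}
\E[r_t+\pi z^t\mid s]\ge\frac c2\,s_t(\pi-p_t).
\end{equation}
In the last two cases this follows from the chosen probabilities. In the first case the left side is at least $c(1-\pi)/2\ge c/4$, and the right side is at most $c/4$.

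For an interval $I\subseteq\{1,\dots,T_0\}$, put $S=\sum_{t\in I}s_t$ and $\pi=\frac12\one[S>0]$. Since $p_t$ depends only on $s_{<t}$, we have $\E[s_tp_t]=0$. H\"older's inequality gives $\E|S|\ge(\E S^2)^{3/2}/(\E S^4)^{1/2}\ge\sqrt{|I|/3}$. Summing~\eqref{eq:lbstep} yields
\begin{equation}\label{eq:lbblock}
\E\sum_{t\in I}(r_t+\pi z^t)\ge\frac c4\,\E S_+=\frac n{16}\,\E|S|\ge\frac{n\sqrt{|I|}}{28}.
\end{equation}

For (i), let $\ell=\lceil(28B/n)^2\rceil$, so that $\ell\le785(B/n)^2\le\bar K/n$. Let $T_0$ be the largest multiple of $\ell$ not exceeding $\bar K/n$. Split the first $T_0$ periods into blocks of length $\ell$. There are at least $\bar K/(2n\ell)$ blocks. On each block $\sum_tz^t\le B$, so by~\eqref{eq:lbblock} its expected regret is at least $B-B/2$. Later periods have $r_t\ge0$. The expected total is thus at least $B\bar K/(4n\ell)\ge n\bar K/(3140B)$.

For (ii), take $T_0=\lfloor\bar K/n\rfloor\ge\bar K/(2n)$ and $I=\{1,\dots,T_0\}$. Add the later periods to~\eqref{eq:lbblock}. They satisfy $r_t+\pi z^t\ge0$, and $\pi\sum_{t\le T}z^t\le\frac12(\sum_{t\le T}z^t)_+$. Hence the mean of $R_T+V_T/2$ is at least $n\sqrt{T_0}/28\ge\sqrt{n\bar K}/40$.

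In both parts, some realization of the demand sequence attains at least the mean.
\end{proof}

\section{Comparison with Uncorrected Gradient Updates}\label{sec:gd}

Theorem~\ref{thm:main} cannot be obtained by analyzing the rule $\tau^t=\gamma q^t$ more carefully. That rule is limited to the square-root rate even when demand never changes.

\begin{proposition}
Let $T$ be even and $0<\gamma\le1$. On one edge of capacity $1$, the rule $\tau^t=\gamma q^t$ has $R_T=\gamma T/4$ for one fixed pair of always active users, and $V_T\ge\min\{T,1/\gamma-1\}$ for another.
\end{proposition}

\begin{proof}
We use values as in the proof of Theorem~\ref{thm:lower}. With values $\gamma/4$ and $3\gamma/4$, the toll alternates between $0$ and $\gamma$. At toll $0$ both users travel and $r_t=-\gamma/4$. At toll $\gamma$ neither travels and $r_t=3\gamma/4$. This gives the first claim.

If both values equal $1$, the backlog rises by one whenever it is below $1/\gamma$, and it never falls by more than one. It is never truncated at zero, so $\sum_tz^t=q^{T+1}\ge\min\{T,1/\gamma-1\}$.
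\end{proof}

For $\gamma>1$, the values $1/4$ and $3/4$ give $R_T=T/4$ in the same way. So for every $\gamma$, one of the two measures is $\Omega(\sqrt T)$ on some fixed population. Corollary~\ref{cor} gives $O(\sqrt{\log T})$ for both measures on all of these populations with one step size.

\section{Conclusion and Future Work}\label{sec:end}

We showed that arbitrary variation in who travels is almost free for a planner who sees only aggregate flows. On any fixed network, changes of preference alone determine the worst-case growth of regret and violation, up to a logarithm.

Several questions remain. We do not know whether the logarithm is necessary for real-valued preferences, or what the right dependence on $m$ is. Our count of spells treats small and large changes alike, and a bound in terms of their total size would cover slowly drifting values of time. Finally, Algorithm~\ref{alg} is far more expensive than a gradient step, and we have not tested it numerically. A version that keeps only a few virtual users would be of practical interest.

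\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app}

We begin with a regret bound that holds for every policy. We then analyze the regularized dual, the toll selection, and the population update, and finally combine the estimates. The parameters are those of~\eqref{eq:param}, and we write
\[
\Phi(q,\mu)=\max_{\sigma\ge0}F_{q,\mu}(\sigma),\qquad \Phi_t=\Phi(q^t,\mu^t).
\]

\subsection{Generic Bound on Regret}

\begin{lemma}[Regret and Switching Savings]\label{lem:generic}
For every period $t$ and every $\sigma\ge0$,
\[
r_t\le\sum_{u\in A_t}D_{\theta_u^t}(P_u^t,\sigma)-\sigma\cdot z^t .
\]
Moreover, if $P$ is a best response of type $\theta$ to $\tau$, then $D_\theta(P,\sigma)\le\norm{\sigma-\tau}_1$.
\end{lemma}

\begin{proof}
Every option satisfies $a_\theta(P)=g_\theta(\sigma)-\sigma\cdot\chi_P+D_\theta(P,\sigma)$. Summing over the users' choices gives
\[
U_t=\sum_{u\in A_t}g_{\theta_u^t}(\sigma)-\sigma\cdot x^t+\sum_{u\in A_t}D_{\theta_u^t}(P_u^t,\sigma).
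\]
Summing over the oracle's assignment, whose flow is at most $c$, gives $U_t^*\ge\sum_{u\in A_t}g_{\theta_u^t}(\sigma)-\sigma\cdot c$. Subtracting proves the first claim.

For the second, let $P'$ be a best response to $\sigma$. Since $P$ is no more costly than $P'$ under $\tau$,
\[
D_\theta(P,\sigma)=a_\theta(P)-a_\theta(P')+\sigma\cdot(\chi_P-\chi_{P'})\le(\sigma-\tau)\cdot(\chi_P-\chi_{P'})\le\norm{\sigma-\tau}_1.\qedhere
\]
\end{proof}

\subsection{Properties of the Regularized Dual}

\begin{lemma}[Regularized Dual]\label{lem:F}
Let $q\ge0$, let $\mu$ be a probability vector on $J$, and write $F=F_{q,\mu}$ and $b=b_{q,\mu}$.
\begin{enumerate}
\item[(a)] $0\le k_j(\sigma)\le mw/2$ for all $j$ and $\sigma$.
\item[(b)] For all $\sigma$ and $\tau$,
\[
F(\sigma)+M\sum_j\mu_jD_j(P_j(\tau),\sigma)\le F(\tau)+b(\tau)\cdot(\sigma-\tau).
\]
\item[(c)] $q_e-\tau_e/\gamma-2M\le b_e(\tau)\le q_e-\tau_e/\gamma$ for all $\tau$ and $e$.
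\item[(d)] $F$ attains its maximum over $\sigma\ge0$, and every maximizer satisfies $\gamma q_e-2w\le\sigma_e\le\gamma q_e$ for all $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Taking $y=\sigma$ gives $\bar g_j\ge g_j$. With $P=P_j(\sigma)$, we have $g_j(y)\le g_j(\sigma)+\chi_P\cdot(y-\sigma)$ for all $y$. Hence $\bar g_j(\sigma)\le g_j(\sigma)+w\norm{\chi_P}^2/2\le g_j(\sigma)+mw/2$.

(b) Put
\[
\psi_j(\sigma)=\bar g_j(\sigma)+\frac{\norm{\sigma}^2}{2w}=\max_y\Bigl\{g_j(y)-\frac{\norm y^2}{2w}+\frac{y\cdot\sigma}{w}\Bigr\}.
\]
Since $M/w=1/\gamma$, we have $F(\sigma)=\sigma\cdot(q-M\one)+M\sum_j\mu_j(g_j(\sigma)-\psi_j(\sigma))$. Choosing $y=y_j(\tau)$ in the maximum, and using the definition of $D_j$, gives
\begin{align*}
\psi_j(\sigma)&\ge\psi_j(\tau)+y_j(\tau)\cdot(\sigma-\tau)/w,\\
g_j(\sigma)+D_j(P_j(\tau),\sigma)&=g_j(\tau)+\chi_{P_j(\tau)}\cdot(\sigma-\tau).
\end{align*}
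Subtract the first line from the second, sum with weights $M\mu_j$, and add $\sigma\cdot(q-M\one)$.

(c) By optimality of $y_j(\tau)$, the vector $f_j=(y_j(\tau)-\tau)/w$ is a supergradient of $g_j$ at $y_j(\tau)$. It is therefore a convex combination of incidence vectors and lies in $[0,1]^E$. The claim follows from
\[
b(\tau)=q-\tau/\gamma-M\one+M\sum_j\mu_j(\chi_{P_j(\tau)}-f_j).
\]

(d) The function $F$ is continuous, and by (a) it tends to $-\infty$ as $\norm\sigma\to\infty$. So a maximizer $\sigma$ exists. Suppose $\sigma_e>\gamma q_e$. Lower this coordinate slightly to obtain $\tau\ge0$ with $\gamma q_e<\tau_e<\sigma_e$. Then $b_e(\tau)<0$ by (c), and (b) gives $F(\sigma)<F(\tau)$, a contradiction. If $\sigma_e<\gamma q_e-2w$, raise the coordinate slightly instead. Then $b_e(\tau)>0$, and again $F(\sigma)<F(\tau)$.
\end{proof}

\subsection{Upper Bound on Constraint Violation}

Every simulated toll in period $t$ lies in $X_t+[0,w/T]^E$. Hence all of them, including the posted toll, satisfy
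\begin{equation}\label{eq:close}
\tau_e\ge0\qquad\text{and}\qquad\gamma q_e^t-3w\le\tau_e\le\gamma q_e^t+4w\qquad\text{for all }e.
\end{equation}

\begin{lemma}[Bounded Backlog]\label{lem:backlog}
On every sample path, $B_T\le1/\gamma+19dn$.
\end{lemma}

\begin{proof}
If $q_e^t>1/\gamma+3M$, then $\tau_e^t>1$ by~\eqref{eq:close}. Every user then strictly prefers her outside option to any path through $e$, so $q_e^{t+1}\le q_e^t$. In any other period, $q_e$ increases by at most $n$. Thus $B_T\le1/\gamma+3M+n\le1/\gamma+19dn$.
\end{proof}

We record one more consequence. If $c_e\ge n$, then $q_e^t$ is always zero, and otherwise $|z_e^t|\le n$. Hence $\gamma\norm{q^{t+1}-q^t}_\infty\le\gamma n\le w$. Lemma~\ref{lem:F}(d), applied to $q^{t+1}$, and~\eqref{eq:close} now give
\begin{equation}\label{eq:sigma}
\sigma^t\in X_t\qquad\text{and}\qquad\norm{\sigma^t-\tau^t}_1\le7mw .
\end{equation}

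\subsection{Analysis of the Toll Selection}

The next lemma is the central step. The toll is posted before $\sigma^t$ is known, so it must earn a credit against every possible $\sigma^t$ at once.

\begin{lemma}[Credit from the Posted Toll]\label{lem:select}
On every sample path, for every $\sigma\in X_t$,
\[
F_{q^t,\mu^t}(\sigma)+6n\sum_j\mu_j^tD_j(P_j(\tau^t),\sigma)\le\Phi_t+\frac{24mMw}{T}.
\]
\end{lemma}

\begin{proof}
We use the notation of Phase~I, with $b_i=b(\tau_i)$ and $\alpha=\gamma/(2T)$. By~\eqref{eq:close} and Lemma~\ref{lem:F}(c), $\norm{b_i}_\infty\le6M$. Projection onto $X_t$ does not increase the distance to $\sigma$, so
\[
\norm{\rho_{i+1}-\sigma}^2\le\norm{\rho_i-\sigma}^2-2\alpha\,b_i\cdot(\sigma-\rho_i)+36\alpha^2mM^2 .
\]
Sum over $i$ and use $\norm{\rho_1-\sigma}^2\le9mw^2$ and $w=\gamma M$. This gives
\[
\frac1{T^2}\sum_ib_i\cdot(\sigma-\rho_i)\le\frac{9mw^2}{2\alpha T^2}+18\alpha mM^2=\frac{18mMw}{T}.
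\]
Also $|b_i\cdot\xi_i|\le6mMw/T$, and $F(\tau_i)\le\Phi_t$ because $\tau_i\ge0$. The average $\bar L=T^{-2}\sum_iL_i$ therefore satisfies
\[
\bar L(\sigma)\le\Phi_t+\frac{24mMw}{T}.
\]
By Lemma~\ref{lem:F}(b), each $L_i-F$ is non-negative. In the convex combination found in Phase~I, the coefficient of $L_{i^*}$ is at least $1/d$. Applying Lemma~\ref{lem:F}(b) once more,
\[
\bar L(\sigma)-F(\sigma)\ge\frac1d\bigl(L_{i^*}(\sigma)-F(\sigma)\bigr)\ge\frac Md\sum_j\mu_j^tD_j(P_j(\tau^t),\sigma).
\]
Since $M/d=6n$, the last two displays prove the claim.
\end{proof}

\subsection{Analysis of the Population Update}

\begin{lemma}[Cost and Benefit of Learning]\label{lem:weights}
On every sample path:
\begin{enumerate}
\item[(a)] $\Phi_{t+1}\le\Phi(q^{t+1},\mu^t)+2n\bar\Delta^t$ for every $t$.
\item[(b)] For every $j\in J$ and every interval $I$ of periods,
\[
\sum_{t\in I}\Delta_j^t\le4\sum_{t\in I}\bar\Delta^t+6dmw\ln(2|J|).
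\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The update has the form $\mu^{t+1}=(1-p)\mu^t+p\nu$, where $\nu$ is a probability vector and $p=2\eta\bar\Delta^t/(1+2\eta\bar\Delta^t)$. By~\eqref{eq:F} and Lemma~\ref{lem:F}(a), replacing $\mu^t$ by $\mu^{t+1}$ changes $F$ at every point by at most
\[
pM\cdot\frac{mw}2\le\eta Mmw\,\bar\Delta^t=2n\bar\Delta^t .
\]

(b) We have $\mu_j^t\ge1/(2|J|)$ for all $t$. This holds for $t=1$, and it is preserved because
\[
\frac{1/(2|J|)+\eta\bar\Delta^t/|J|}{1+2\eta\bar\Delta^t}=\frac1{2|J|}.
\]
The weight of $j$ at the end of $I$ is at most $1$. Dropping the additive term from each update therefore gives
\[
\prod_{t\in I}\frac{1+\eta\Delta_j^t}{1+2\eta\bar\Delta^t}\le2|J| .
\]
By Lemma~\ref{lem:generic} and~\eqref{eq:sigma}, $0\le\eta\Delta_j^t\le7/(3d)\le1$. Take logarithms, and use $\ln(1+x)\ge x/2$ on $[0,1]$ in the numerator and $\ln(1+x)\le x$ in the denominator. We obtain
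\[
\frac\eta2\sum_{t\in I}\Delta_j^t\le2\eta\sum_{t\in I}\bar\Delta^t+\ln(2|J|).
\]
The claim follows since $2/\eta=6dmw$.
\end{proof}

It remains to compare real users with their representatives. This is the only place where randomness is used. Fix one representative for each type, let $j(u,t)$ be the representative of $\theta_u^t$, and put
\[
W_t=\sum_{u\in A_t}D_{\theta_u^t}(P_u^t,\sigma^t).
\]

\begin{lemma}[Rounding]\label{lem:round}
$\displaystyle\E\sum_{t=1}^TW_t\le\E\sum_{t=1}^T\sum_{u=1}^n\Delta^t_{j(u,t)}+8mnw$.
\end{lemma}

\begin{proof}
Fix $u$ and $t$. Condition on everything that precedes the random draws of period $t$, which includes $\theta=\theta_u^t$. Call a toll \emph{ambiguous} if two distinct options of $\theta$ have tolled costs within $2\beta$ of the minimum.

Distinct options differ in some edge. So at an ambiguous toll there is an edge $e$ for which the cheapest option containing $e$ and the cheapest option avoiding $e$ both exist and differ in cost by at most $2\beta$. Consider the simulated toll $\tau_i=\rho_i+\xi_i$, and condition further on $\rho_i$ and on the coordinates of $\xi_i$ other than $e$. This cost difference then equals $\xi_{i,e}$ plus a constant. It lies in $[-2\beta,2\beta]$ with probability at most $4\beta T/w$. The posted toll is one of the $T^2$ simulated tolls, so a union bound over $e$ and $i$ gives
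\[
\Pr[\tau^t\text{ is ambiguous}]\le\frac{4m\beta T^3}{w}=\frac{4m}{MT}\le\frac1T .
\]

Suppose that $u$ is active and $\tau^t$ is not ambiguous. Then $P_u^t$ is cheaper than every other option by more than $2\beta$, so it is also the unique best response of $j(u,t)$. Both $a_\theta$ and $g_\theta$ change by at most $\beta$ under rounding. Hence
\[
D_\theta(P_u^t,\sigma^t)\le\Delta^t_{j(u,t)}+2\beta .
\]
If $\tau^t$ is ambiguous, the left side is at most $7mw$ by Lemma~\ref{lem:generic} and~\eqref{eq:sigma}. Since $\Delta^t_{j(u,t)}\ge0$, the contribution of $u$ to $W_t$ is, whether or not she is active, at most
\[
\Delta^t_{j(u,t)}+2\beta+7mw\,\one[\tau^t\text{ is ambiguous}].
\]
Take expectations, sum over $u$ and $t$, and use $2\beta T\le2\gamma\le mw$.
\end{proof}

\subsection{Upper Bound on Regret}

By Lemma~\ref{lem:F}(d), $\sigma_e^t=0$ whenever $q_e^{t+1}=0$. On every other edge, $q_e^{t+1}-q_e^t=z_e^t$. Thus $\sigma^t\cdot(q^{t+1}-q^t)=\sigma^t\cdot z^t$. Since $\sigma^t\in X_t$, Lemma~\ref{lem:select} gives
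\[
\Phi(q^{t+1},\mu^t)=F_{q^t,\mu^t}(\sigma^t)+\sigma^t\cdot z^t\le\Phi_t-6n\bar\Delta^t+\frac{24mMw}T+\sigma^t\cdot z^t .
\]
Combining this with Lemma~\ref{lem:weights}(a) and with Lemma~\ref{lem:generic} at $\sigma=\sigma^t$, we get
\begin{equation}\label{eq:step}
r_t+\Phi_{t+1}-\Phi_t\le W_t-4n\bar\Delta^t+\frac{24mMw}T .
\end{equation}

Next, apply Lemma~\ref{lem:weights}(b) to each spell, with $j$ the representative of its type. The spells of each user partition the horizon, so on every sample path
\begin{equation}\label{eq:spells}
\sum_{t=1}^T\sum_{u=1}^n\Delta^t_{j(u,t)}\le4n\sum_{t=1}^T\bar\Delta^t+6dmwK\ln(2|J|).
\end{equation}

Finally, by~\eqref{eq:F} and Lemma~\ref{lem:F}(a), $\Phi_1\le0$ and $\Phi_{T+1}\ge F_{q^{T+1},\mu^{T+1}}(0)\ge-mMw/2$. Sum~\eqref{eq:step} over $t$, take expectations, and use Lemma~\ref{lem:round} and~\eqref{eq:spells}. The terms in $\bar\Delta^t$ cancel, leaving
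\[
R_T\le\frac{49}2mMw+8mnw+6dmw\,\E[K]\ln(2|J|)\le6dmw\bigl(25n+\E[K]\ln(2|J|)\bigr),
\]
where we used $M=6dn$ and $d\ge3$. Substituting $w=6\gamma dn$ gives the stated regret bound. Together with Lemma~\ref{lem:backlog}, this proves Theorem~\ref{thm:main}.\qed

\end{document}
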